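# A Short Proof of the Validity of Vertex Enumeration in Sandwich Algorithms

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the main result of Bokrantz and Forsgren (2013) on approximating convex Pareto surfaces. The ordering cone is polyhedral, pointed, and contains the nonnegative orthant. The outer approximation is a polyhedron that lies in a translate of this cone. The result states that the error bound is attained at a vertex, that the multipliers at a vertex with positive error give a supporting normal, and that errors at old vertices bound those at the vertices created by one cut. We obtain the first and third statements by subtracting a small sum of square roots from the error function. This requires no representation theorem for polyhedra, no analysis of rays, and no induction. The second statement follows from one inequality. The proofs also cover concave, strictly increasing transformations of the objectives, with the inner approximation defined by the original subproblems. In that case the published offset of the supporting hyperplane is incorrect in general, and we give the correct one.

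*Key words*: multicriteria optimization; sandwich algorithms; vertex enumeration; convex maximization; strictly convex perturbation

## 1. Introduction

Sandwich algorithms enclose the Pareto surface of a convex multicriteria problem between an inner and an outer approximation (see, e.g., Solanki et al. 1993, Craft et al. 2006, Rennen et al. 2011). The distance between the two sets bounds the approximation error and shows where the next point should be generated. Computing this distance means maximizing a convex function over an unbounded polyhedron.

Bokrantz and Forsgren (2013), hereafter BF, solve this problem by enumerating the vertices of the outer approximation. Their main theoretical result, the validity of this method, has three parts:

1. The maximum is attained at a vertex (BF, Propositions 4.1 and 6.1).
2. The multipliers of a subproblem with positive value give an admissible weighting vector that is normal to the inner approximation (BF, Propositions 4.2 and 6.2).
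3. After one cut, the value at each vertex is bounded by values from the preceding iteration (BF, Proposition 4.3).

The proofs of the first part that are known to us rely on the description of an unbounded convex set by its extreme points and directions, or on a consequence of that description. The substance of the claim then lies in the cited result (see §5).

In this paper, we prove all three parts directly, in the setting of BF recalled in §2. The idea is that a single perturbation does two jobs. Subtracting a small sum of square roots makes the error function tend to $-\infty$, so that a maximizer exists. It also makes the function strictly convex, so that every maximizer is an extreme point. The only existence theorem used is that a continuous function attains its extrema on a nonempty compact set.

One detail of BF, the hyperplane offset in their Proposition 6.2, is false as printed. We prove that proposition with the correct offset and give a counterexample to the printed one in §6. The algorithm uses only the normal vector and is unaffected.

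## 2. Preliminaries

### 2.1. Notation and Terminology

We write $e$ for the all-ones vector, $\Delta=\{\lambda\ge0: e^T\lambda=1\}$ for the unit simplex, and $H(\pi,\sigma)$ for the hyperplane $\{z:\pi^Tz=\sigma\}$. The relation $u\perp u'$ means $u^Tu'=0$. For a convex set $S$, the set $\operatorname{ext}(S)$ consists of the points of $S$ that are not midpoints of two distinct points of $S$.

Let $z$ belong to a polyhedron $\{z'\in\mathbb R^n: Wz'\ge r\}$. Let $W_z$ consist of the rows that are active at $z$, and let $F(z)$ be the face on which all these rows are active. If $W_zp=0$, then $z\pm\varepsilon p\in F(z)$ for small $\varepsilon>0$. Hence every face through $z$ contains $F(z)$, and

$$\dim F(z)=n-\operatorname{rank}W_z. \tag{1}$$

In particular, the extreme points are the vertices, namely the points with $\operatorname{rank}W_z=n$. They are finite in number because each is determined by its active rows.

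### 2.2. Problem Formulation

The ordering cone is

$$C=\{z\in\mathbb R^n:Tz\ge0\}=\{Q^T\mu:\mu\ge0\},$$

where $T$ is a nonnegative matrix with nonzero rows $t_i^T$. Thus $\mathbb R^n_+\subseteq C$. The cone is assumed pointed, which means that $T$ is injective. Its dual cone is $C^*=\{\pi:Q\pi\ge0\}$.

The inner and outer approximations are

$$Z_{\rm in}=G(\Delta)+C,\qquad Z_{\rm out}=\{z:Wz\ge r\},$$

where $G:\Delta\to\mathbb R^n$ is continuous and has convex components. In the *linear case*, $G(\lambda)=P^T\lambda$, and the rows of $P$ are the Pareto optimal points found so far. Transformed objectives give another choice of $G$, described in §6. We denote the vertex set of $Z_{\rm out}$ by $V$ and assume throughout that

$$\emptyset\ne Z_{\rm out}\subseteq a+C\quad\text{for some }a\in\mathbb R^n. \tag{2}$$

The error $g(z)$ at a point $z$ is the optimal value of

$$
(\mathrm{SUB}(z))\qquad
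\begin{aligned}
&\underset{\eta,\lambda,\mu}{\text{minimize}} && \eta\\
&\text{subject to} && \eta e\ge G(\lambda)+Q^T\mu-z,\\
&&& e^T\lambda=1,\quad \eta,\lambda,\mu\ge0.
\end{aligned}
$$

The bilevel program of BF is

$$\text{maximize}\quad g(z)\quad\text{subject to}\quad z\in Z_{\rm out}. \tag{3}$$

## 3. The Sandwich Algorithm and Its Error Function

### 3.1. The Algorithmic Idea

The algorithm begins by minimizing weighted sums of the objectives, with the generators $t_i$ of $C^*$ as weights. Each later iteration solves (3) and uses a normal to $Z_{\rm in}$ as the next weighting vector. In the linear case, the resulting solve adds one row to $P$ and one inequality to $Wz\ge r$.

The initial solves give inequalities $Tz\ge b$ that hold on $Z_{\rm out}$. Because $Te>0$, assumption (2) holds with $a=-Me$ for large $M$. The assumption is in fact necessary for (3) to have a solution. Indeed, choose a componentwise lower bound $a'$ for $G$. If $g\le M$ on $Z_{\rm out}$, then the constraints of $\mathrm{SUB}(z)$ give $Z_{\rm out}\subseteq a'-Me+C$.

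### 3.2. Relation to Previous Work

Extreme point principles such as Proposition 3.1 below are classical (Bauer 1958; Hirsch and Hoffman 1961; Rockafellar 1970, §32), and we claim no novelty for the statement. The ingredients of our proof also have precedents. Strictly convex functions are a standard means of locating extreme points (see, e.g., Phelps 1966). A vanishing strictly convex perturbation is familiar from the weak maximum principle for subharmonic functions. Sums of fractional powers are known in sparse optimization to have their minimizers at vertices (Ge et al. 2011). We have not seen these ideas combined to treat the unbounded sets that arise in sandwich algorithms.

Supporting hyperplanes are obtained from multipliers of related subproblems by Löhne et al. (2014, Proposition 4.7) and Ararat et al. (2022, Proposition 4.7). Our calculation in §4.2 is the usual sufficiency argument for the Karush-Kuhn-Tucker (KKT) conditions (see Boyd and Vandenberghe 2004, §5.5.3). The rank count in §4.3 is due to BF. Other rules for skipping subproblems are given by Dörfler et al. (2022) and Lammel et al. (2023).

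### 3.3. Maximizing the Approximation Error

The set $Z_{\rm in}$ is closed, as the sum of a compact set and a closed set. It is convex because

$$\theta G(\lambda)+(1-\theta)G(\lambda')\in G(\theta\lambda+(1-\theta)\lambda')+\mathbb R^n_+,\qquad 0\le\theta\le1.$$

It is unchanged by the addition of $C$ or of $\mathbb R^n_+$, and it contains $z+\eta e$ for any $z$ and large $\eta$. Hence $\mathrm{SUB}(z)$ has an optimal solution, and

$$g(z)=\min\{\eta\ge0: z+\eta e\in Z_{\rm in}\}. \tag{4}$$

Three properties can be read off from (4):

- The function $g$ is convex, because $Z_{\rm in}$ is convex.
- It is continuous, because $z'+\|z-z'\|_\infty e\ge z$ gives $g(z')\le g(z)+\|z-z'\|_\infty$.
- It satisfies $g\le g(a)$ on $a+C$, because $Z_{\rm in}+C=Z_{\rm in}$.

The following proposition is the key step.

PROPOSITION 3.1. *Let $S$ be a nonempty closed convex subset of $a+C$. Then $\operatorname{ext}(S)\neq\emptyset$ and $\sup_S g=\sup_{\operatorname{ext}(S)}g$.*

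PROOF. On $a+C$, define the continuous nonnegative function

$$\psi(z)=\sum_i\sqrt{t_i^T(z-a)}.$$

Because $T$ is injective, $\psi$ is strictly concave, and $\psi(z)^2\ge\|T(z-a)\|_1\to\infty$ as $\|z\|\to\infty$.

Let $\delta>0$. The continuous function $g-\delta\psi$ is at most $g(a)-\delta\psi$, so its superlevel sets in $S$ are compact and it has a maximizer $v$ on $S$. It is strictly convex, so $v\in\operatorname{ext}(S)$. For every $z$ in $S$, therefore,

$$g(z)-\delta\psi(z)\le g(v)-\delta\psi(v)\le\sup_{\operatorname{ext}(S)}g.$$

Let $\delta\to0$. $\square$

## 4. Validity of the Vertex Enumerative Algorithm

The three propositions of this section make up the main result. The assumptions of §2.2 are in force in each.

### 4.1. Attainment at a Vertex of the Outer Approximation

The first proposition reduces the bilevel program to finitely many subproblems.

PROPOSITION 4.1. *Program (3) has an optimal solution in $V$.*

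PROOF. Apply Proposition 3.1 to $S=Z_{\rm out}$, whose extreme points form the finite set $V$. $\square$

### 4.2. Obtaining the Next Weighting Vector

Let $(\eta,\lambda,\mu)$ solve $\mathrm{SUB}(v)$, and put $y=G(\lambda)+Q^T\mu$. Let $J$ be the Jacobian of $G$ at $\lambda$, or a matrix whose rows are subgradients if $G$ is not differentiable. Thus

$$G(\lambda')-G(\lambda)\ge J(\lambda'-\lambda)\quad\text{for all }\lambda'\in\Delta. \tag{5}$$

By definition, $\pi$ and $\rho$ are KKT multipliers for the first two constraints of $\mathrm{SUB}(v)$ if

$$0\le\pi\ \perp\ v+\eta e-y\ge0, \tag{6a}$$

$$0\le\eta\ \perp\ 1-e^T\pi\ge0, \tag{6b}$$

$$0\le\lambda\ \perp\ J^T\pi-\rho e\ge0, \tag{6c}$$

$$0\le\mu\ \perp\ Q\pi\ge0. \tag{6d}$$

In the linear case we take $J=P^T$. Then (6) is the usual optimality system of linear programming. For completeness, the appendix derives it from primal and dual optimality.

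PROPOSITION 4.2. *Let $(\eta,\lambda,\mu)$ solve $\mathrm{SUB}(v)$ with $\eta>0$, and let $(\pi,\rho)$ be KKT multipliers. Then $\pi\in C^*\setminus\{0\}$, $e^T\pi=1$, and $H(\pi,\eta+\pi^Tv)$ supports $Z_{\rm in}$ at $y$. In the linear case, $\eta+\pi^Tv=\rho$.*

PROOF. Condition (6b) gives $e^T\pi=1$, (6d) gives $\pi\in C^*$, and (6a) gives $\pi^Ty=\eta+\pi^Tv$. For any point $y'=G(\lambda')+Q^T\mu'$ of $Z_{\rm in}$, relations (5), (6c), and (6d) together with $\pi\ge 0$ give

$$\pi^T(y'-y)\ \ge\ \pi^TJ(\lambda'-\lambda)+(Q\pi)^T(\mu'-\mu)\ =\ (J^T\pi-\rho e)^T\lambda'+(Q\pi)^T\mu'\ \ge\ 0.$$

This is the support property. Finally, (6d) and (6c) give

$$\pi^Ty=\pi^TG(\lambda),\qquad \rho=\pi^TJ\lambda, \tag{7}$$

and these two numbers agree in the linear case. $\square$

### 4.3. Bounding the Subproblems of the Next Iteration

Let the superscript "$+$" refer to the next iteration. The following bound allows subproblems to be discarded without being solved.

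PROPOSITION 4.3. *Suppose that $Z_{\rm in}\subseteq Z_{\rm in}^+$ and that $Z_{\rm out}^+$ arises from $Z_{\rm out}$ by adding one linear inequality. Let $v\in V^+$. If $v\in V$, then $g^+(v)\le g(v)$. Otherwise, $v$ lies on a unique edge $F$ of $Z_{\rm out}$, which may be unbounded, and*

$$g^+(v)\le\max_{\bar v\in\operatorname{ext}(F)}g(\bar v).$$

PROOF. By (4), $g^+\le g$, which proves the first claim. The rows of $W^+$ that are active at $v$ have rank $n$, and at most one of them is new. If $v\notin V$, it follows that $\operatorname{rank}W_v=n-1$. By (1), the smallest face $F(v)$ through $v$ is then an edge, and hence the only edge through $v$. Apply Proposition 3.1 to $S=F(v)$, which has at most two extreme points. $\square$

## 5. Comparison with Earlier Proofs

BF prove vertex attainment by combining a convexity theorem for optimal value functions (Fiacco and Kyparisis 1986), a maximum principle for unbounded sets (Rockafellar 1970, Theorem 32.3), and an analysis of feasible rays. They prove the support property twice. The second proof reduces to the first through Slater's condition, a linearization, and a change of coordinates.

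The shortest other route to Proposition 4.1 that we know uses the vertex representation on which Benson-type algorithms are built (see Löhne et al. 2014, Ararat et al. 2022). The resolution theorem for pointed polyhedra and a computation of the recession cone give

$$Z_{\rm out}\subseteq\operatorname{conv}(V)+C. \tag{8}$$

One then applies convexity of $g$ and the inequality $g(z+c)\le g(z)$ for $c\in C$. Similarly, Dörfler et al. (2022, Corollary 4.2) deduce a Euclidean counterpart from a quoted formula for the Hausdorff distance between polyhedra.

Inclusion (8), however, already contains the claim: it implies Proposition 4.1 as just described, and it is the special case $P=V$ of that proposition. A complete proof along this route must therefore establish (8). This is usually done by induction on faces, with separate treatment of bounded and unbounded directions, or through the theory of finitely generated cones. The proof of Proposition 3.1 replaces these steps by one maximization. It also shows that vertices exist, and it treats the polyhedron, its bounded edges, and its unbounded edges alike.

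## 6. The Case of Monotonic Transformations

Let $h$ act componentwise, with each $h_i$ continuous, concave, and strictly increasing on an interval. Put $\hat P=h(P)$. Each $h_i^{-1}$ is continuous and convex, so

$$G(\lambda)=h^{-1}(\hat P^T\lambda)$$

satisfies the assumptions of §2.2, and $\mathrm{SUB}(v)$ becomes program (15) of BF. Take $Z_{\rm out}$ to be their linearized outer approximation. They work with a linearization that is contained in the untransformed outer approximation, so (2) holds. Our Propositions 4.1 and 4.2 then give their Propositions 6.1 and 6.2, with two qualifications concerning the latter.

First, the inner approximation is understood to be the set $G(\Delta)+C$ that programs (13) and (15) of BF describe. BF also write this set as $h^{-1}(\operatorname{conv}(\hat P)+C)$. The two descriptions agree for $C=\mathbb R^n_+$, because $z\ge G(\lambda)$ if and only if $h(z)\ge\hat P^T\lambda$. For larger cones they can differ: if $P=\{0\}$ and $h$ is a diagonal scaling, they give $C$ and $h^{-1}(C)$. We follow the programs, since the multipliers are defined by them.

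Second, BF state that the supporting hyperplane is $H(\pi,\rho)$. By (7), this holds exactly when $\pi^TJ\lambda=\pi^TG(\lambda)$. Consider the componentwise square root used in their Problem 7.2, and let $\hat P$ have positive entries. Then $G$ is homogeneous of degree two, so $J\lambda=2G(\lambda)$ and

$$\rho=2\pi^Ty>\pi^Ty\quad\text{whenever }\eta>0.$$

For a numerical instance, let $Q=T=I$, let $\hat P$ have rows $(1,3)$ and $(3,1)$, and let $v=e$ be the vertex of $e+\mathbb R^2_+$. Conditions (6) hold with

$$\eta=3,\quad \lambda=\pi=\tfrac12e,\quad \mu=0,\quad y=4e,\quad J=\begin{pmatrix}4&12\\12&4\end{pmatrix},\quad\rho=8.$$

The hyperplane $H(\pi,8)$ does not contain $y$. The supporting hyperplane is $H(\pi,4)$, in agreement with Proposition 4.2.

## 7. Summary and Discussion

We have proved the validity of the vertex enumerative algorithm from one perturbation argument and one inequality. The linear and transformed cases need no separate proofs, and no nondegeneracy assumption is made. The boundedness assumption (2) is necessary for the bilevel program to have a solution. The operation counts and numerical experiments of BF are separate from these results, and we have not revisited them.

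Proposition 3.1 does not require $S$ to be polyhedral. Polyhedrality of the outer approximation enters Proposition 4.1 only by making the set of extreme points finite, which explains why a linearization is used in the transformed case.

## Appendix. Optimality Conditions in the Linear Case

The linear programming dual of $\mathrm{SUB}(v)$ is to maximize $\rho-v^T\pi$ subject to $P\pi\ge\rho e$, $Q\pi\ge0$, $e^T\pi\le1$, and $\pi\ge0$. Let $(\eta,\lambda,\mu)$ be primal optimal with $\eta>0$, and let $(\pi,\rho)$ be dual optimal. We verify (6) by the standard nearest point argument.

For $0\le\alpha<\eta$, the point $u=v+\alpha e$ lies outside $Z_{\rm in}$ by (4). Let $\bar y$ be a nearest point of $Z_{\rm in}$ in the Euclidean norm, and put $p=\bar y-u\neq0$. The squared distance to $u$ has nonnegative derivative at $\bar y$ along every segment into $Z_{\rm in}$, so

$$p^Ty'\ge p^T\bar y>p^Tu\quad\text{for all }y'\in Z_{\rm in}.$$

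Taking $y'$ in $\bar y+C$ gives $Qp\ge0$ and $p\ge0$. After scaling $p$ so that $e^Tp=1$, the pair $(p,p^T\bar y)$ is dual feasible with value greater than $\alpha$. Letting $\alpha\to\eta$ gives $\rho-v^T\pi\ge\eta$. Therefore,

$$0\ge\eta-\rho+v^T\pi=\pi^T(v+\eta e-y)+\eta(1-e^T\pi)+\lambda^T(P\pi-\rho e)+\mu^TQ\pi.$$

The four terms on the right are nonnegative by feasibility. Hence they all vanish, and (6) holds.
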